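# Online Machine Teaching of Deep Networks without Feedback: Leaky ReLU Learners with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a deep network can be taught without ever being observed. The learner is a bias-free leaky ReLU network with at least two hidden layers, whose widths are at least three and do not increase from the input onward. It trains all layers by online gradient descent on the quadratic loss, with a constant learning rate that need not be small. The teacher knows the architecture and presents points of the unit ball with labels $\pm1$ of its choice. For every nonzero target of the same architecture, we prove that one fixed sequence of examples makes the learner's normalized predictor converge to the target's. The same sequence works for almost every initialization, learning rate and invertible linear feature map. For generic targets and any prior with a density on the initialization, a finite preamble followed by a cycle of correctly labeled examples gives exponential convergence with probability arbitrarily close to one. We do not bound the length of the preamble.

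**Key words.** Machine teaching, unknown initialization, deep networks, ensemble control

**MSC codes.** 68T07, 68W27, 93B05

## 1. Introduction.

In online machine teaching, a teacher who knows a target model chooses the examples on which a learner runs gradient descent. An *omniscient* teacher, which sees the learner's weights at every step, can make suitable convex learners converge exponentially fast [10]. Later work recovers the weights by querying the learner [11], synthesizes labels [12], or treats teaching as optimal control [9]. A learner may, however, start from pre-trained weights that the teacher cannot see, and it may answer no queries.

Martin-Urcelay, Rozell and Bloch [14] asked whether the teacher needs this knowledge at all. They consider a linear learner with a quadratic loss, bounded examples and binary labels. They give an exponential guarantee without feedback, also under an unknown orthonormal map between the feature spaces of teacher and learner. Linearity is central to their approach: updates are affine, so the teacher only has to track a mean and a covariance.

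Deep learners have no such structure. Their loss is nonconvex, and one example moves different initializations in unrelated directions. Their gradient flow also obeys conservation laws [6, 13]. For instance, an output weight that exceeds the norm of its neuron's incoming weights never changes sign under gradient flow, whatever the data. The neural teachers of [12] come without a global convergence guarantee, and the universality results of [1] design both the network and its initialization. We know of no published guarantee for teaching a deep network of the target's own size from an unknown warm start.

We give such a guarantee for bias-free leaky ReLU networks with at least two hidden layers and non-increasing widths of at least three. In particular:

1. One sequence of binary-labeled examples in the unit ball teaches any given nonzero target, up to a positive factor, from almost every initialization (Theorem 3.1). The learning rate is constant, of any size, and may be unknown. The feature map may be an unknown invertible matrix.
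2. For generic targets and a given prior, convergence is exponential after a finite preamble, with probability as close to one as desired (Theorem 3.2).
3. Fixed sequences of examples can simulate a teacher that measures the kinks of the learner's predictor and reacts to them (Lemma 3.4).

These are existence results. Theorem 3.1 has no rate, we do not bound the preamble of Theorem 3.2, and only the labels after that preamble are guaranteed to agree with the target.

The proof borrows several ideas. Enlarging a control system by limits and brackets is classical [8]. It is applied to ensembles of states in [2], and geometric control is applied to training dynamics in [13, 17]. Removing uncertainty without sensing, and chaining "funnels", come from robotics [7, 4]. Kinks are used to identify networks in [15, 16, 5], and our identifiability lemma adapts the approach of [15, 16]. The drift produced by opposite labels is a deterministic form of label-noise regularization [3].

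## 2. Framework.

Fix $L\ge2$, widths $d=m_0\ge m_1\ge\dots\ge m_L\ge3$, and $\sigma(z)=\max(z,\alpha z)$ with $0<\alpha<1$. Set $\sigma'(0)=\alpha$. The network with parameter $\theta=(W_1,\dots,W_L,a)$ computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\theta(x)=a^Th_L .$$
We also write $z_u,h_u$ for the preactivation and activation of a single neuron $u$.

At time $t$ the teacher selects $x_t$ in the unit ball $\mathcal X\subset\mathbb R^d$ and $y_t\in\{-1,1\}$. Unlike [14], we do not fix the first coordinate of $x_t$. The learner sees $Gx_t$, where $G$ is invertible, and takes one gradient step on the quadratic loss with learning rate $\tau>0$. Absorbing $G$ into the first layer expresses the learner in the teacher's coordinates:
$$\theta_{t+1}=\theta_t-\big(f_{\theta_t}(x_t)-y_t\big)\,A\nabla_\theta f_{\theta_t}(x_t).\tag{2.1}$$
Here $A$ acts as $M=\tau G^TG$ on each row of $W_1$ and as $\tau$ on all other weights. We write $\operatorname{grad}=A\nabla_\theta$.

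The *state* of the learner is $(\theta,\tau,G)$. The teacher observes no part of it. A law of the state is *admissible* if $\theta$ has a density conditionally on $(\tau,G)$. Teaching preserves admissibility. Indeed, (2.1) is piecewise polynomial, and the Jacobian determinant of each polynomial piece equals $1$ at $\theta=0$, so it is nonzero almost everywhere.

**Regular and generic parameters.** A *pattern* $D$ assigns a slope in $\{\alpha,1\}$ to each hidden neuron. Two patterns *disagree in layer $l$* if their vectors of slopes in that layer are not proportional. Freezing the slopes at $D$ makes the network linear, and we define $n_{u,D}\in\mathbb R^d$ by $z_u=n_{u,D}^Tx$.

For a hidden neuron $u$ and a neuron $v$ in a higher layer, the *path polynomial* $B^D_{vu}(\theta)$ is $\partial z_v/\partial h_u$ under $D$. We allow $v$ to be the output, with $z_{\rm out}=f$. Proportional polynomials are counted as one.

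A parameter is *regular* if every $W_l$ has full row rank, $a$ has no zero entry, and at most one path polynomial vanishes. It is *generic* if it is regular and:

- **(G1)** No path polynomial vanishes.
- **(G2)** If $D,D'$ disagree in layer $l$ and $v,v'$ are hidden neurons above it, then $\partial z_v/\partial z_l$ under $D$ is not parallel to $\partial z_{v'}/\partial z_l$ under $D'$.
- **(G3)** If $D,D'$ disagree in layer $l+1$ and $u$ is in layer $l$, then $B^D_{{\rm out},u}\ne B^{D'}_{{\rm out},u}$.

**Shapes.** *Rescaling* by $\xi$ multiplies the incoming weights of each hidden neuron $u$ by $e^{\xi_u}$ and its outgoing weights by $e^{-\xi_u}$. This leaves $f_\theta$ unchanged. Call a parameter *normalized* if $a$ and all rows of all $W_l$ are unit vectors. Every regular $\theta$ arises uniquely from a normalized parameter by multiplying $a$ by a *scale* $r>0$ and rescaling by some $\xi$.

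The *shape* $\pi$ of $\theta$ is this normalized parameter, modulo permutations of neurons within layers. Thus $f_\theta=rf_\pi$. Regularity and genericity depend only on the shape. Let $\mathcal M$ be the set of regular shapes, with the distance induced by the Euclidean norm. Two shapes are *related* if some $n_{u,D}$ of one is parallel to some $n_{v,D'}$ of the other.

**Lemma 2.1.** *(i) The nongeneric parameters lie in the zero set of a nonzero polynomial. (ii) $\mathcal M$ is a manifold. Its components are the sets $\mathcal M_b$ of shapes with exactly $b$ positive output weights, $0\le b\le m_L$. (iii) The shapes related to a given shape form a closed semialgebraic set of codimension at least two.*

The geometric Lemmas 2.1 and 3.5 are proved in Section SM1.

## 3. Theoretical Guarantees.

Let $\|f\|=\max_{\mathcal X}|f|$ and $\bar f=f/\|f\|$. The functions $f$ and $\bar f$ define the same classifier.

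**Theorem 3.1.** *Consider the learner of Section 2. Let $f^*=f_{\theta^*}\not\equiv0$ be any network of the same architecture, and let $\nu$ be any probability law for $(\tau,G)$. There is a sequence $(x_t,y_t)_{t\ge0}$ in $\mathcal X\times\{-1,1\}$ such that, for $\nu$-almost every $(\tau,G)$ and Lebesgue-almost every $\theta_0$,*
$$\lim_{t\to\infty}\|\bar f_{\theta_t}-\bar f^*\|=0 .$$

A point mass $\nu$ covers any given learning rate and feature map. A law with a positive density covers almost all of them at once. Some initializations must be excluded, since $\theta_0=0$ never moves.

**Theorem 3.2.** *Consider the learner of Section 2, a generic target $\theta^*$, an admissible prior and $\delta>0$. There are constants $\lambda,C,c>0$ and $T_0<\infty$, and a sequence in $\mathcal X\times\{-1,1\}$, such that with probability at least $1-\delta$,*
$$\|f_{\theta_t}-\lambda f^*\|\le Ce^{-c(t-T_0)}\qquad\text{for all }t\ge T_0 .$$
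*From time $T_0$ on, the sequence is periodic and $y_t=\operatorname{sign}f^*(x_t)$.*

We first determine which motions a teacher can impose on all states at once. We then use these motions to gather the possible learners into finitely many clusters, and finally move the clusters to the target.

### 3.1. Simulating Feedback.

Let $O$ be an open set of states. All vector fields below leave $(\tau,G)$ fixed. A smooth field $V$ on $O$ is *realizable* if the following holds for all $T,\eta>0$ and every compact $K$ whose trajectories remain in $O$ up to time $T$. Some finite sequence of examples takes every state of $K$ to within $\eta$ of its image under the time-$T$ flow, and the broken line through the iterates stays in $O$. Let $\mathfrak g$ be the set of $V$ for which both $V$ and $-V$ are realizable.

We use the standard closure rules [8]. Uniform approximations on compact neighborhoods can be composed. The Trotter product formula and continuous dependence of flows then show that realizable fields form a convex cone, closed under $C^\infty$ convergence on compact sets. The commutator formula for flows shows that $\mathfrak g$ is a closed Lie algebra. It suffices to check realizability on relatively compact open subsets of $O$.

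A *probe* is a finite list of segments in $\mathcal X$. We parametrize it by one map $\gamma:I\to\mathcal X$, where $I\subset\mathbb R$ is a disjoint union of compact intervals and $\gamma$ is affine on each. Let $\Omega_\gamma$ be the open set of parameters for which:

- the preactivations have finitely many zeros $s_k$ along $\gamma$, called *kinks*, all interior to $I$;
- exactly one neuron vanishes at each kink;
- the jump $J_k$ in the slope of $f_\theta\circ\gamma$ at $s_k$ is nonzero.

Locally on $\Omega_\gamma$, the $s_k$ and $J_k$ are smooth and $\nabla s_k\ne0$. For a *test function* $P\in C_c^\infty(\operatorname{int}I)$, set
$$F_P(\theta)=\int_IP''(s)f_\theta(\gamma(s))\,ds=\sum_kJ_kP(s_k).$$

**Lemma 3.3.** *(i) On $\Omega_\gamma$, $\operatorname{grad}F_P\in\mathfrak g$. (ii) On the set where no preactivation vanishes at $x\in\mathcal X$, the field $-\operatorname{grad}\Psi_x$ is realizable, where*
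$$\Psi_x=\tfrac12f_\theta(x)^2+\tfrac14\nabla f_\theta(x)^TA\nabla f_\theta(x).$$

*Proof.* By homogeneity, the example $(\rho x,y)$ with $0<\rho\le1$ adds $\rho(y-\rho f_\theta(x))\operatorname{grad}f_\theta(x)$ to $\theta$.

For (i), run through a grid of mesh $1/n$ in $I$. At the grid point $s$, present $(\varepsilon|P''(s)|/n)\gamma(s)$ with label $\operatorname{sign}P''(s)$, skipping zeros of $P''$. The parameter moves by $O(\varepsilon)$ during this sweep. Grid points within $O(\varepsilon+1/n)$ of a kink contribute $O(\varepsilon^2+\varepsilon/n)$, and elsewhere the gradient is smooth. The sweep therefore adds $\varepsilon\operatorname{grad}F_P+O(\varepsilon^2+\varepsilon/n)$, uniformly on compact sets. Repeating it gives a convergent Euler scheme. The same applies to $-P$.

For (ii), write $f=f_\theta(x)$. The examples $(\rho x,1)$ and $(\rho x,-1)$ together add
$$-2\rho^2fA\nabla f-\rho^2A(\nabla^2f)A\nabla f+O(\rho^3)=-2\rho^2\operatorname{grad}\Psi_x+O(\rho^3),$$
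which is again an Euler step. ∎

Let $\Gamma_{jk}=\nabla s_j^TA\nabla s_k$. The *kink graph* of a state joins $j$ and $k$ when $\Gamma_{jk}\ne0$, that is, when pushing one kink moves the other. The next lemma passes information along its edges.

**Lemma 3.4.** *Let $F=(F_{P_1},\dots,F_{P_q})$. Let $O$ be an open set of states on which $\theta\in\Omega_\gamma$, $F\ne0$, and the kink graph is connected. For every test function $P$ and every smooth $\Phi$ on $\mathbb R^q\setminus\{0\}$ that is invariant under positive scaling,*
$$\Phi(F)\operatorname{grad}F_P\in\mathfrak g .$$

*Proof.* We pass to a relatively compact open subset of $O$. There the number of kinks is bounded, and they stay a fixed distance from each other and from $\partial I$. Put
$$E_k=\Gamma_{kk}^{-1}\operatorname{grad}s_k,\qquad \mu_k=J_k\Gamma_{kk}\neq0 .$$
Viewing fields as derivations, we have $E_ks_k=1$ and
$$Y_P:=\operatorname{grad}F_P=\sum_kP'(s_k)\mu_kE_k+\sum_kP(s_k)\operatorname{grad}J_k.\tag{3.1}$$
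Call a family of fields $X=(X_k)$, indexed by the kinks, *available* if $\sum_kR(s_k)X_k\in\mathfrak g$ for every test function $R$. Let $\mathcal A$ be the closed space of smooth families of functions $\varphi=(\varphi_k)$ for which $\varphi E=(\varphi_kE_k)$ is available.

*Step 1: An extraction rule.* Suppose a field lies in $\mathfrak g$ for all test functions $P,Q$ and is a finite sum of fixed smooth fields multiplied by $P^{(i)}(s_j)Q^{(i')}(s_k)$, with $i+i'\le n$. Sums of products are dense among smooth kernels. We may therefore replace $P(s)Q(s')$ by
$$(s'-s)^nR(s)\chi(s'-s),$$
where $\chi=1$ near $0$ and $\chi$ has very small support. Only the terms with $j=k$ and $i+i'=n$ survive. In them, $P^{(i)}Q^{(i')}$ becomes $(-1)^in!\,R(s_k)$. We call these the leading terms.

*Step 2: Products.* Let $X,Z$ be available, and write $Xs=(X_ks_k)$. The bracket $[\sum_jP(s_j)X_j,\sum_kQ(s_k)Z_k]$ has leading terms $PQ'(Xs)Z-P'Q(Zs)X$. Hence
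$$(Xs)Z+(Zs)X\quad\text{is available.}\tag{3.2}$$
Taking $X$ and $Z$ to be multiples of $E$ shows that $\mathcal A$ is an algebra.

By (3.1), the leading terms of $[Y_P,Y_Q]$ are $(P'Q''-P''Q')\mu^2E$. Thus $\mu^2\in\mathcal A$. Polynomials without constant term approximate $1$ in $C^\infty$ on compact subsets of $(0,\infty)$, so $1\in\mathcal A$. It follows that $\mathcal A$ contains all smooth functions of $s$ and, by polynomial approximation, all smooth functions of finitely many of its elements.

Now let $X$ be available. With $Z=E$, (3.2) gives $Xs\in\mathcal A$. With $Z=\varphi E$, it then gives
$$\varphi X\quad\text{is available for all }\varphi\in\mathcal A.\tag{3.3}$$

*Step 3: Reading velocities.* For $V\in\mathfrak g$, the field
$$\Big[\sum_jQ(s_j)E_j,\ \Big[\sum_kP(s_k)E_k,\,V\Big]\Big]$$
has leading terms $(P'Q'-P''Q)(Vs)E$. Hence $(Vs_k)_k\in\mathcal A$.

In particular $\sum_kQ(s_k)(Y_Ps_k)E_k\in\mathfrak g$. Its leading term is $P'Q\mu E$, so $\mu\in\mathcal A$. By (3.1), the family $(\operatorname{grad}J_k)$ is available.

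*Step 4: Communication between kinks.* Let $e_{jk}=E_js_k=\Gamma_{jk}/\Gamma_{jj}$ and $c_{jk}=e_{jk}e_{kj}\ge0$. Step 3 with $V=\sum_j\varphi_jE_j$ shows that the operator $(S\varphi)_k=\sum_je_{jk}\varphi_j$ preserves $\mathcal A$.

Take a finite partition of unity $\{R\}$ on the range of the kinks. Choose it so fine that each $R$ has a test function $\tilde R$, equal to $1$ on its support, whose own support never contains two kinks. Then the following two operators also preserve $\mathcal A$:
$$(\mathcal P\varphi)_k:=\sum_jc_{jk}\varphi_j=\sum_RR(s_k)\,\big(S(\varphi\cdot S\tilde R(s))\big)_k,$$
$$(\mathcal Q\varphi)_k:=\sum_jc_{jk}\frac{J_j}{J_k}\varphi_j=\frac1{\mu_k}\sum_R\big(S(R(s)\mu\varphi)\big)_k\,\big(S\tilde R(s)\big)_k .$$
The second identity uses $e_{jk}^2\mu_j/\mu_k=c_{jk}J_j/J_k$.

The kink graph is connected and $c_{kk}=1$. For $n$ at least the number of kinks, all entries of the matrix power $c^n$ therefore exceed some $c_0>0$. If a kink $j$ lies in the support of $R$, then
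$$\big(\mathcal Q^n(PR)(s)\big)_k=(PR)(s_j)\,(c^n)_{jk}\frac{J_j}{J_k},\qquad \big(\mathcal P^n\tilde R(s)\big)_k=(c^n)_{jk}.$$
If there is no such kink, the first expression is zero. Multiply the first expression by a smooth function of the second that equals its reciprocal on $[c_0,\infty)$, and sum over $R$. This gives $(F_P/J_k)_k\in\mathcal A$.

*Step 5: Conclusion.* Since $\operatorname{sign}J_k=\operatorname{sign}\mu_k$, the function $\Phi(F)=\Phi(F/|J_k|)$ lies in $\mathcal A$. It does not depend on $k$. Apply (3.3) to both sums in (3.1). ∎

### 3.2. Gathering the Learners.

Call an open set $N\subset\mathcal M$ *readable* if there are a probe $\gamma$, a vector $F$ as above and an input $x$ such that:

- all states with shape in $N$ satisfy the hypotheses of Lemma 3.4;
- the map $\pi\mapsto F/|F|$ is an injective immersion on $N$;
- $f_\pi(x)$, all $h_u(x)$ and all $\partial f/\partial h_u(x)$ are nonzero on $N$.

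**Lemma 3.5.** *(i) Any finite set of pairwise unrelated regular shapes, at most one of them nongeneric, has a readable neighborhood. (ii) For every absolutely continuous probability law on $\mathcal M$ and every $\eta>0$, some readable set has probability at least $1-\eta$.*

Let $\beta$ be a smooth function on a readable set. Over any compact subset, $r\beta(\pi)=H(F)$ for a smooth $H$ that is positively homogeneous of degree one. The partial derivatives of $H$ are scale invariant, so Lemma 3.4 gives $\operatorname{grad}(r\beta)\in\mathfrak g$. Together with Lemma 3.3, this shows that
$$-\operatorname{grad}U\ \text{ is realizable, where }\ U=\Psi_x-r\beta(\pi).\tag{3.4}$$

A *cell* is a subset of $\mathcal M$ that a chart identifies with the closed unit ball. Its *center* corresponds to the origin. Given a compact set $\mathcal K$ of regular parameters, say that a learner is *$\eta$-settled at $(\pi_0,r_0)$* if
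$$\operatorname{dist}(\pi,\pi_0)<\eta,\qquad |r/r_0-1|<\eta,\qquad r_0^{-1/(L+1)}\theta\in\mathcal K .$$
In the next two lemmas, $(\tau,G)$ is confined to a fixed compact set $\mathcal T$.

**Lemma 3.6 (Funnels).** *Let $C_1,\dots,C_n$ be disjoint cells in a readable set, with centers $\pi_i$. There is a compact $\mathcal K$ with the following property. For every law of the state and every $\eta>0$, there is $r_{\min}$ such that, for any $r_1,\dots,r_n\ge r_{\min}$, some finite sequence of examples does the following, except with probability $\eta$. A learner whose shape starts in the interior of $C_i$ keeps its shape in $C_i$ and ends $\eta$-settled at $(\pi_i,r_i)$.*

*Proof.* Let $\omega$ be the coordinate on $C_i$. On the interior of $C_i$, set
$$\psi=\frac{|\omega|^2}{1-|\omega|^2},\qquad\beta=r_if_{\pi_i}(x)^2e^{-\Lambda\psi},$$
where $\Lambda$ is a large constant. We study the flow (3.4).

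With $\Delta_u=\partial f/\partial z_u$, and sums over the first layer, the hidden edges and the last layer respectively,
$$\nabla f^TA\nabla f=x^TMx\sum_{u}\Delta_u^2+\tau\sum_{u\to v}h_u^2\Delta_v^2+\tau\sum_{u}h_u^2 .$$
Here $h_u=e^{\xi_u}h_u(\pi)$ and $\Delta_u=re^{-\xi_u}\Delta_u(\pi)$. Thus $\Psi_x$ is a sum of monomials in $r$ and the $e^{\xi_u}$, with smooth positive coefficients on $C_i\times\mathcal T$. It is strictly convex and coercive in $\xi$. It also satisfies $\Psi_x\ge c_1r^2$ and $|\partial_\omega\Psi_x|\le c_2\Psi_x$, with constants independent of $\Lambda$ and $r_i$.

Fix $\kappa>0$. On $\{U\le-\kappa\}$ we have $r\beta\ge\Psi_x+\kappa$. This bounds $r$ above, bounds $r$ and $\beta$ away from zero, and then bounds $\xi$. So this sublevel set is compact and lies over the interior of the cell. A trajectory starting with $U<0$ therefore exists for all time and approaches the set of critical points at which $U<0$.

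Such a critical point has three properties.

*Shape.* Since $\Psi_x<r\beta$, the equation $\partial_\omega U=0$ gives $\Lambda|\partial_\omega\psi|\le c_2$. As $|\partial_\omega\psi|\ge2|\omega|$, we get $|\omega|=O(1/\Lambda)$ and $e^{-\Lambda\psi}=1+O(1/\Lambda)$.

*Rescaling.* The equation $\partial_\xi U=0$ says that $\theta$ minimizes $\nabla f^TA\nabla f$ among its rescalings. The dilation $\theta\mapsto R\theta$ multiplies this quantity by $R^{2L}$ and multiplies $r$ by $R^{L+1}$. Hence $r^{-1/(L+1)}\theta$ is a minimizer of scale one. These minimizers lie in a compact set $\mathcal K_0$ of regular parameters, determined by $x$, the cells and $\mathcal T$.

*Scale.* Differentiating $U$ along dilations gives
$$(L+1)r^2f_\pi(x)^2+\tfrac L2\nabla f^TA\nabla f=(L+1)r\beta .$$
So $rf_\pi(x)^2+O(r^{(L-1)/(L+1)})=\beta$. Therefore $r/r_i=1+O(1/\Lambda)+o(1)$ as $r_i\to\infty$.

Let $\mathcal K$ be a compact neighborhood, among regular parameters, of $\{R\vartheta:\vartheta\in\mathcal K_0,\ \frac12\le R\le2\}$. Discard probability $\eta/2$ so that the starting states over the open cells lie in a compact set. Choose $\Lambda$ large, and then $r_{\min}$ large. Then $U<0$ on that compact set, and the critical points above are $\eta/2$-settled with $r/r_i\in[\frac12,2]$.

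Each trajectory is thus eventually $\eta$-settled. One finite time works except with probability $\eta/2$. Realize the flow up to that time, with $O$ the set of states over the open cells. ∎

**Lemma 3.7 (Merging).** *Let $B\subset\mathcal M$ be a connected open set with null boundary. Let $p_B\in B$ and $p_b\in\mathcal M_b$, $0\le b\le m_L$, be generic and pairwise unrelated. There is a compact $\mathcal K$ with the following property. For every admissible law, every $\eta>0$ and all sufficiently large $r_B,r_0,\dots,r_{m_L}$, some finite sequence does the following, except with probability $\eta$:*

- *a learner whose shape starts in $B$ keeps its shape in $B$ and ends $\eta$-settled at $(p_B,r_B)$;*
- *a learner whose shape starts in $\mathcal M_b\setminus B$ ends $\eta$-settled at $(p_b,r_b)$.*

*The set $B$ may be empty, in which case $p_B$ is omitted.*

*Proof.* By Lemma 3.5(i), the destinations are the centers of disjoint *final cells* in a readable set. We take the cell of $p_B$ inside $B$. These cells determine $\mathcal K$.

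By Lemma 3.5(ii) and the Vitali covering theorem, finitely many disjoint cells in a readable set carry all but an arbitrarily small part of the probability. We choose them to avoid $\partial B$. After a small perturbation, their centers are generic and pairwise unrelated. Lemma 3.6 gathers the learners into arbitrarily small clusters around these centers.

We now move the clusters one at a time. Join the center of a cluster to a generic interior point of its final cell. By Lemma 2.1, the path can avoid all shapes related to the other current centers. It can also remain in $B$ if it starts there.

Each point of the path, together with the other centers, has a readable neighborhood by Lemma 3.5(i). We take this neighborhood to be a disjoint union of coordinate balls, one per point, with the balls around points of $B$ contained in $B$. By compactness, the path splits into finitely many arcs, each inside one such ball.

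For each arc, choose a cell in that ball which is centered at the end of the arc and contains its start in its interior. Give every other center a small cell of its own, and apply Lemma 3.6. This advances one cluster and holds the others in place.

Finitely many funnels bring all clusters into their final cells, and one more settles them. Choose each tolerance small enough that the clusters enter the next cells and that the failure probabilities sum to at most $\eta$. ∎

### 3.3. Funnel Teaching without Feedback.

Funnels cannot move a learner between components of $\mathcal M$. For that we use a single example, which is a large step for learners of large scale and a negligible step for the others.

**Lemma 3.8 (Flipping).** *Let $B$ be as in Lemma 3.7, and let the law be admissible with $(\tau,G)\in\mathcal T$. Fix $b'\in\{0,\dots,m_L\}$ and $\eta>0$. Some finite sequence does the following, except with probability $\eta$. Shapes starting in $B$ remain in $B$. Shapes starting in $\mathcal M_b\setminus B$ end in $\mathcal M_{b'}$, for every $b$ such that at least one of $b,b'$ lies strictly between $0$ and $m_L$.*

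*Proof.* Fix a unit vector $x$ and a sign vector $\varepsilon$ with $b'$ positive entries. For each such $b$, choose $p_b\in\mathcal M_b$ with
$$\operatorname{sign}h_L(x)=-\varepsilon,\qquad f(x)>0 .$$
The first condition is met by changing the signs of rows of $W_L$. For the second, the assumption on $b,b'$ lets us give some $a_j$ the sign $-\varepsilon_j$, and we make that entry dominant. Both conditions are open, so all destinations can be chosen generic and pairwise unrelated.

Apply Lemma 3.7 with a small tolerance, and then present $(\rho x,1)$. First fix $r_B$. Next choose $\rho$ so small that this step keeps the learners settled at $(p_B,r_B)$ in $B$.

Finally, put $r_b=R^{L+1}$. A learner settled at $(p_b,r_b)$ has $\theta=R\vartheta$ with $\vartheta\in\mathcal K$. Its new output weights are
$$Ra_j(\vartheta)-\tau\big(\rho R^{L+1}f_\vartheta(x)-1\big)\rho R^Lh_{L,j}(\vartheta,x).$$
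For large $R$ these have the signs $\varepsilon$, up to a permutation, uniformly over such learners. The new law is admissible, so the new parameter is almost surely regular. ∎

Algorithm 3.1 combines these operations. It takes open sets $B'\subset\mathcal M_{b^*}$ and $B$, where $B'$ is nonempty, and $B$ is either empty or as in Lemma 3.7 with $B'\subset B\subset\mathcal M_{b^*}$.

> **Algorithm 3.1** One round of funnel teaching
>
> 1. Choose a compact $\mathcal T$ that contains $(\tau,G)$ with high probability.
> 2. Apply Lemma 3.8 with $b'=1$.
> 3. Apply Lemma 3.8 with $b'=b^*$.
> 4. Apply Lemma 3.7 with $p_B$ and $p_{b^*}$ in $B'$.

Each step depends only on the current law, which the prior and the past examples determine. Except with arbitrarily small probability, the shape ends the round in $B'$, and it remains in $B$ throughout if it started there.

*Proof of Theorem 3.1.* By Lemma 2.1(i), there is a direction $\theta'$ such that $\theta^*+s\theta'$ is generic for all small $s>0$. The shapes of these parameters lie in one component $\mathcal M_{b^*}$.

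Let $\mathcal E(\pi)=\|\bar f_\pi-\bar f^*\|$, which is continuous on $\mathcal M$. Choose $\varepsilon_n\downarrow0$ so that each level set $\{\mathcal E=\varepsilon_n\}$ is null. Let $B_n$ be the component of $\{\mathcal E<\varepsilon_n\}$ that contains the shapes of $\theta^*+s\theta'$ for all small $s$. These sets are nested, open and connected, and they have null boundaries.

Give the state the prior (standard Gaussian) $\times\,\nu$. For $n=1,2,\dots$, run Algorithm 3.1 with $B=B_n$, $B'=B_{n+1}$ and failure probability at most $2^{-n}$. By the Borel–Cantelli lemma, almost surely only finitely many rounds fail. The shape then lies in $B_n$ throughout round $n$ for all large $n$, which proves convergence. The Gaussian has the same null sets as Lebesgue measure, so Fubini's theorem completes the proof. ∎

### 3.4. Exponential Convergence.

*Proof of Theorem 3.2.* We may assume that the target has scale one. Let $\pi^*$ be its shape. Run Algorithm 3.1 once, with $B$ empty, $p_{b^*}=\pi^*$ and failure probability at most $\delta$. The learner ends $\eta$-settled at $(\pi^*,R^{L+1})$. The sets $\mathcal T$ and $\mathcal K$ are fixed first, then $\eta$, and then $R$.

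By Lemma 3.5(i), the differentials $dF_P$ span the cotangent space of the variables $(\pi,r)$ at $(\pi^*,1)$. They are integrals of differentials of predictions. Hence there are inputs $x^1,\dots,x^n$ whose predictions form smooth local coordinates for $(\pi,r)$, and at which neither $f^*$ nor any target preactivation vanishes. Scale these inputs so that $y^j:=f^*(x^j)\in\{-1,1\}$.

The teacher now cycles through the examples $(R^{-(L+1)}x^j,y^j)$. They are correctly labeled, and they lie in $\mathcal X$ for large $R$. For $\vartheta=\theta/R$, the update (2.1) becomes
$$\vartheta\leftarrow\vartheta-R^{-2}\big(f_\vartheta(x^j)-y^j\big)A\nabla f_\vartheta(x^j).$$

Let $\mathcal Z$ be the part of $\mathcal K$ with shape $\pi^*$ and scale one. On a compact neighborhood $\mathcal Z'$ of $\mathcal Z$, the Gram matrix $K_{ij}=\nabla f_\vartheta(x^i)^TA\nabla f_\vartheta(x^j)$ satisfies $K\succeq2c_3I$ for some $c_3>0$, uniformly over $\mathcal T$. Let $e=(f_\vartheta(x^j)-y^j)_j$. One cycle moves $\vartheta$ by $O(R^{-2}|e|)$ and maps
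$$e\mapsto(I-R^{-2}K)e+O(R^{-4}|e|).$$
For large $R$, each cycle inside $\mathcal Z'$ therefore contracts $|e|$ by the factor $1-c_3R^{-2}$. The total displacement is at most a constant, independent of $R$, times the initial value of $|e|$.

For small $\eta$, the learner starts close enough to $\mathcal Z$ that it never leaves $\mathcal Z'$. There $\|f_\vartheta-f^*\|=O(|e|)$, because $f$ is locally Lipschitz in $(\pi,r)$. The theorem follows with $\lambda=R^{L+1}$. ∎

Accuracy $\epsilon$ thus costs $T_0+O(\log(1/\epsilon))$ examples, the same dependence on $\epsilon$ as for linear learners [10, 14]. The constants depend on the target, the prior and $\delta$. Whether $T_0$ can be polynomial in the size of the network remains open.

## SM1. Proofs of the Geometric Lemmas.

### SM1.1. Proof of Lemma 2.1.

The polynomial $B^D_{vu}$ is a sum over the paths from $u$ to $v$. Each path contributes the product of its weights and of the slopes at its interior neurons. Polynomials with different endpoints share no monomial. If $D,D'$ disagree in a layer strictly between $u$ and $v$, compare two paths that differ only in that layer. This shows that $B^D_{vu}$ and $B^{D'}_{vu}$ are not proportional.

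Path polynomials are irreducible. For adjacent layers they are single variables. Otherwise $B^D_{vu}$ is a linear form in the weights leaving $u$. Its coefficients are, by induction, irreducible and pairwise nonproportional, so they have no common factor. Consequently, two nonproportional path polynomials vanish together only in codimension at least two.

(i) Only (G2) needs further argument. Its two vectors are $q^TW_{l+1}D_l$ and $q'^TW_{l+1}D'_l$. Here $D_l,D_l'$ are the diagonal matrices of slopes, and $q,q'$ are nonzero polynomial vectors that do not involve $W_{l+1}$. Take two coordinates at which the ratios of the slopes differ. The corresponding $2\times2$ minor is a nonzero polynomial, as one sees by setting the two columns of $W_{l+1}$ equal.

(ii) Permutations act freely on normalized regular parameters, so $\mathcal M$ is a manifold. The number $b$ is locally constant. By permuting the layers in order, we can make the determinant of every square $W_l$ positive and list the positive entries of $a$ first. Both are possible in the last layer, because two of its neurons have output weights of equal sign. The full-rank parameters with these signs form a connected open set. Removing a closed semialgebraic set of codimension at least two leaves it connected.

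(iii) We have $n_{u,D}=W_1^Tq$, where $q\ne0$ does not involve $W_1$. Being parallel to a given vector imposes $d-1\ge2$ independent linear conditions on $W_1$. There are finitely many cases to consider. ∎

We record two facts about regular parameters.

- **(F1)** For fixed $D$ and $u\ne v$, the vectors $n_{u,D}$ and $n_{v,D}$ are linearly independent. To see this, let $u$ be in layer $l$ and $v$ no lower. Under $D$, the map $x\mapsto z_l$ is onto. The form $z_v$ is either another coordinate of $z_l$ or has at least two nonzero coefficients.
- **(F2)** Let $\Pi\subset\mathbb R^{m_{l-1}}$ be a hyperplane that is not the kernel of a row of $W_l$. Then $\Pi$ has two relatively open subsets whose patterns disagree in layer $l$. Indeed, $W_l$ has rank at least two on $\Pi$, so at least four sign vectors occur. Only the two constant sign vectors give proportional slopes.

### SM1.2. Frames.

Fix a regular shape. A *facet* of a neuron $u$ is a nonempty relatively open subset of a hyperplane in $\mathbb R^d$ on which $z_u=0$, the other preactivations have constant nonzero signs, and $\partial f/\partial h_u\ne0$.

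*Every neuron has a facet.* Let $u$ be in layer $l$, and let $\Pi=\{h_u=0\}\subset\mathbb R^{m_l}$. Under any pattern, each higher preactivation is a linear form in $h_l$ with at most one zero coefficient. So the higher preactivations are nonzero on a dense open subset of $\Pi$.

If $l<L$, then by (F2) two nonproportional polynomials $B^D_{{\rm out},u}$ occur on open subsets of $\Pi$, and one of them is nonzero. If $l=L$, then $a_u\ne0$. In either case we obtain an open piece of $\Pi$ with the required properties in layers $l$ and above.

Pull this piece back one layer at a time, using that each $W_k$ is onto. In each lower hidden layer, the preimage is open in a hyperplane whose normal has at least two nonzero entries. We may therefore shrink it into an open orthant, where $\sigma^{-1}$ is linear, and continue down to the input.

A *frame* is a probe built as follows. For each neuron, take $d$ points of one facet, inside $\mathcal X$, any $d-1$ of which are linearly independent. Through each point take a short transversal segment containing no other kink. These properties persist at nearby shapes. Test functions equal to $1$ and to $s$ near each kink give the vector $F=(J_k,J_ks_k)_k$.

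**Lemma SM1.** *Near the given shape, $F/|F|$ is an injective immersion. For any probe $\gamma$ containing the frame, the kink graph is connected at all states in $\Omega_\gamma$ with shape in this neighborhood.*

*Proof.* Suppose a variation $\dot\theta$ fixes $F/|F|$ to first order. Then it fixes all $s_k$ and all ratios $J_j/J_k$. In particular $\dot z_u=0$ at the frame points of $u$.

Assume inductively that $\dot\theta$ vanishes below the layer of $u$, and let $w_u$ be the incoming row of $u$. The activations entering $u$ at its frame points span $w_u^\perp$, so $\dot w_u$ is parallel to $w_u$. Subtracting an infinitesimal rescaling makes $\dot w_u=0$. In this way we remove the variation of all hidden weights. The ratios of the last-layer jumps then force $\dot a$ to be parallel to $a$. Thus $\dot\pi=0$, which proves the immersion property and local injectivity.

For connectivity, put $x_k=\gamma(s_k)$. If $i$ is a first-layer neuron, then $\nabla_{w_i}s_k=\beta_{ki}x_k$ for a scalar $\beta_{ki}$. A kink $j$ of neuron $i$ depends only on $w_i$. Therefore $\beta_{ji}\ne0$ and
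$$\Gamma_{jk}=\beta_{ji}\beta_{ki}\,x_j^TMx_k .$$

The $d$ frame points of $i$ span $w_i^\perp$. They cannot split into two mutually $M$-orthogonal nonempty sets, since they would then be linearly independent. Every other kink of $i$ is adjacent to one of them. So the kinks of $i$ form a connected set $\mathcal C_i$.

A kink $k$ of a deeper neuron is adjacent to $\mathcal C_i$ unless $\beta_{ki}=0$ or $Mx_k\parallel w_i$. By regularity, each exception occurs for at most one $i$. Since $m_1\ge3$, the kink is adjacent to some $\mathcal C_i$.

Finally, given $i$ and $i'$, some second-layer neuron has nonzero weights from both. It has $d\ge3$ pairwise nonparallel frame points, so one of them is adjacent to both $\mathcal C_i$ and $\mathcal C_{i'}$. ∎

### SM1.3. Identifiability.

**Lemma SM2.** *If $\theta,\theta'$ are generic and $f_{\theta'}-\lambda f_\theta$ is linear for some $\lambda>0$, then $\theta$ and $\theta'$ have the same shape.*

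*Proof.* Absorb $\lambda$ into $a$, and call the linear difference $\ell$. We induct on the depth. For the induction we also allow depths $0$ and $1$, provided $\ell=0$. Depth $0$ is immediate.

Let $\Sigma$ be the closed set on which $f_\theta$ is not locally linear. It is the same for $f_{\theta'}$. By (F1) and (G1), it contains every first-layer hyperplane $w_i^\perp$.

It contains no other hyperplane $\Pi$. Otherwise, (F2) gives two open subsets of $\Pi$ whose patterns disagree in the first layer. On each of them, some deeper form $n_{v,D}$ must vanish identically. These two forms are parallel, which contradicts (G2) because $W_1$ has full row rank.

After a permutation and a rescaling, therefore, $w_i'=\varepsilon_iw_i$ with $\varepsilon_i=\pm1$. Let $g,g'$ be the networks above the first layer. The function $\ell$ factors through the surjection $W_1$, so
$$g'(\sigma(\varepsilon z))=g(\sigma(z))+\sum_i\ell_iz_i\qquad\text{for all }z\in\mathbb R^{m_1},$$
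where $\varepsilon z$ is the coordinatewise product. At almost every point of $\{z_i=0\}$, both $g$ and $g'$ are linear near their arguments. Compare the two one-sided derivatives in $z_i$ at such a point. If $\varepsilon_i=1$, they give $\ell_i=0$. If $\varepsilon_i=-1$, they give
$$-\alpha\,\partial_ig'=\partial_ig+\ell_i,\qquad-\partial_ig'=\alpha\,\partial_ig+\ell_i,$$
and hence $\ell_i=-(1+\alpha)\partial_ig$.

This last equation is impossible when $\ell=0$, by (G1). It is also impossible at depth two or more, because $\partial_ig$ is not constant on $\{h_i=0\}$, by (F2) and (G3). Thus every $\varepsilon_i=1$, $\ell=0$ and $g'=g$. The induction hypothesis applies to the generic networks $g$ and $g'$. ∎

### SM1.4. Proof of Lemma 3.5.

(i) The shapes are unrelated, so each has a frame that avoids all hyperplanes $n_{u,D}^\perp$ of the others. Take the union of these frames. Near each shape, only its own frame has kinks. Lemma SM1 gives connectivity and local injectivity. Different neighborhoods are separated because their vectors $F$ have disjoint supports.

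It remains to choose $x$. Suppose some $B^D_{{\rm out},u}$ vanishes at the nongeneric shape. Then $u$ is in a layer $l<L$. Since $x\mapsto z_{l+1}$ is continuous and onto, there is an open set of inputs whose pattern disagrees with $D$ in layer $l+1$, and we restrict $x$ to that set. Almost every remaining $x$ makes all outputs and preactivations nonzero at all the given shapes. Shrink the neighborhoods accordingly.

(ii) Choose an open set of probability at least $1-\eta$ whose closure $K$ is compact and consists of generic shapes. Cover $K$ by finitely many neighborhoods from Lemma SM1, and collect their frames and test functions. Then $F\ne0$ on $K$, and $F/|F|$ separates distinct shapes that share a neighborhood.

The remaining pairs $(\pi,\pi')\in K^2$ form a compact set of pairs of distinct shapes. Suppose $F(\pi')=\lambda F(\pi)$, with $\lambda>0$, for one such pair. By Lemma SM2, the positively homogeneous function $f_{\pi'}-\lambda f_\pi$ is not linear. So it fails to be affine on some segment in $\mathcal X$ not collinear with the origin, and a test function on that segment separates the pair. The integral defining $F_P$ is continuous in the shape, so nearby pairs are separated too. Finitely many additional segments therefore make $F/|F|$ injective on $K$.

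Let $\gamma$ be the resulting probe. Each of its segments spans a plane. By (F1) and the formula $n_{u,D}=W_1^Tq$, for almost every parameter the forms of two distinct neurons under a common pattern are independent on that plane. For almost every parameter, no form vanishes at an endpoint. The jumps are nonzero by (G1). Hence $\Omega_\gamma$ has full measure.

For a fixed $x\ne0$, the nonvanishing conditions at $x$ also hold on an open set of full measure. Intersect both sets with the open set chosen at the start. By Lemma SM1, the result is readable. ∎
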